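# How Many Models Must Be Connected Before the Whole Group Is?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mode connectivity (LMC) concerns two models, while federated learning fuses many. We ask for the smallest $k$ such that a group of models is connected whenever every $k$ of them are. We determine this number exactly for fully connected ReLU networks with hidden widths $h_1,\dots,h_D$, where $h_D\ge3$. For zero loss it is

$$h_1+\dots+h_{D-1}+\lfloor\log_2(h_D+1)\rfloor+2,$$

and for perfect accuracy it is $h_1+\dots+h_D+1$. A common anchor model lowers neither number. For two-layer networks of width $h$, the logarithmic law is also stable: the worst error of any fusion is at most $h^{O(\log h)}$ times the worst error of a fusion of $\lfloor\log_2h\rfloor+4$ models. This holds at each input, for any number of models and with no bound on the weights.

## 1 Introduction

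A federated server forms its global model as a convex combination of local models [2]. Whether the result is good depends on the loss over their convex hull. LMC [3] describes only the segments between pairs of models.

Li et al. [1] bridge the two settings with *group connectivity*. Their method, FedGuCci, connects each local model to shared anchor models and relies on connectivity passing to the whole group. They bound the group barrier of two-layer ReLU networks whose weights are drawn uniformly around an anchor.

This raises a structural question. **How large must the connected subgroups be before the whole group is forced to be connected?** With a nonconvex loss and unbounded weights, one might expect a size comparable to the number of parameters. For two-layer regression, the answer is logarithmic in the width. At width one million, if the convex hull of every 21 models has zero loss, then so does the hull of the entire group. Subgroups of 20 do not suffice.

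We make three contributions.

- We find the exact subgroup size at every depth, for both loss and accuracy.
- We show that connectivity to a common anchor does not reduce this size.
- For two-layer networks, we prove a version for nonzero barriers that needs at most two more models.

Section 2 gives definitions and earlier work. Section 3 treats exact connectivity and Section 4 treats nonzero barriers. Section 5 concludes, and the Appendix contains the proofs.

## 2 Preliminaries and Related Works

### 2.1 Preliminary of Model Fusion

Let $f_{\mathbf w}$ be a fully connected network with biases, activation $\sigma(u)=\max(u,0)$, hidden widths $h_1,\dots,h_D$ and an affine output layer. A two-layer network has $D=1$. Write

$$n=h_1+\dots+h_D,\qquad h=h_D,\qquad r=\lfloor\log_2(h+1)\rfloor.$$

For a group $\mathbf w_1,\dots,\mathbf w_K$, let $\Delta$ be the probability simplex in $\mathbb R^K$. The fusion with weights $\lambda\in\Delta$ is $\mathbf w(\lambda)=\sum_i\lambda_i\mathbf w_i$. Let $\Delta_k\subseteq\Delta$ consist of the points with at most $k$ nonzero entries.

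### 2.2 Preliminary of Group Connectivity

On a finite dataset, let $\mathcal L$ be the mean squared error and $\mathcal A$ the classification accuracy. A sample is classified correctly if its label has the strictly largest logit.

**Definition 2.1 (Connectivity numbers).** A group is *$k$-connected in loss* if $\mathcal L(\mathbf w(\lambda))=0$ on $\Delta_k$. It is *$k$-connected in accuracy* if $\mathcal A(\mathbf w(\lambda))=1$ on $\Delta_k$. It is *group connected* if the respective condition holds on $\Delta$. The numbers $\kappa_{\rm loss}$ and $\kappa_{\rm acc}$ are the least $k$ for which $k$-connectivity implies group connectivity, for every dataset and every group.

For models that fit the data, 2-connectivity says that all pairwise LMC barriers vanish. The group barrier of [1] is

$$B_{\rm loss}(\{\mathbf w_i\})=\mathcal L\Big(\frac1K\sum_i\mathbf w_i\Big)-\frac1K\sum_i\mathcal L(\mathbf w_i).$$

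Our counterexamples fail at the uniform average, so the numbers are unchanged if the conclusion is required only there.

### 2.3 Most Related Works

**From pairs to groups.** Sharma et al. [4] point out that LMC need not imply convexity, while Yunis et al. [5] observe low-loss convex hulls empirically. Lin, Li and Wu [6] prove star-shaped connectivity in a teacher-student model with fixed output weights. Their description of connected pairs implies that pairs suffice in that model. Benton et al. [7] train low-loss simplices, and Gong and Xu [8] study higher-order diagnostics for merging. We know of no earlier determination of the subgroup size that forces group connectivity.

**Comparison with barrier bounds.** Existing bounds use randomness of the weights or closeness of suitably matched models [1, 9, 10, 11]. Our hypothesis is of a different kind: it concerns only the outputs of small fusions. The models may be arbitrarily far apart.

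## 3 Towards the Locality of Connectivity

### 3.1 Small Subgroups Determine the Group

**Hypothesis 3.1 (Locality, informal).** Any failure of group connectivity is already visible in a small subgroup.

Carathéodory's argument gives a first bound.

**Lemma 3.2.** Fix an input $x$, a vector $v$ and an affine function $y(\lambda)$. The maximum of $v\cdot f_{\mathbf w(\lambda)}(x)-y(\lambda)$ over $\Delta$ is attained in $\Delta_{n+1}$.

This spends one model per neuron. The next lemma reduces the cost of the last hidden layer to a logarithm. A polytope is *simple* if the facets through each of its points have linearly independent normals. Simplices are simple, and so are faces of simple polytopes.

**Lemma 3.3.** Let $P$ be a simple polytope of dimension $d\ge2$, and let

$$g=\ell_0+\sum_{j=1}^h\ell_j\,\sigma(m_j)\tag{1}$$

with all $\ell_j$ and $m_j$ affine. If $g$ vanishes on the boundary of $P$ but not on all of $P$, then $h\ge2^{d-1}-1$.

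**Remark 3.4.** At a fixed input, the residual of a fused two-layer network has the form (1) as a function of $\lambda$. Hiding a barrier from all proper subgroups therefore takes exponentially many neurons. Polytopes other than simplices arise when we freeze the earlier layers of a deep network.

**Theorem 3.5.** For every architecture with $h_D\ge3$,

$$\kappa_{\rm loss}=h_1+\dots+h_{D-1}+\lfloor\log_2(h_D+1)\rfloor+2,\qquad \kappa_{\rm acc}=n+1.$$

The first formula holds equally for any nonnegative loss that vanishes exactly when the output equals the label.

### 3.2 Anchors Do Not Lower the Threshold

The lower bounds hold in a stronger form.

**Theorem 3.6.** Let $h\ge3$, $K=n-h+r+2$ and $R>0$. For any inputs with labels zero, there are models $\mathbf w_1,\dots,\mathbf w_K$ and an anchor $\mathbf w_{\rm anc}$ such that:

1. the anchor together with any $K-1$ of the models is group connected in loss;
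2. $B_{\rm loss}(\{\mathbf w_i\})=R^2$.

For $K=n+1$ and a constant class label, there are models and an anchor for which item 1 holds in accuracy, while the uniform average of the $K$ models has accuracy zero.

In the first example, every model globally minimizes FedGuCci's objective for this anchor, taken with squared loss. This is consistent with the theorems of [1], which assume random weights.

**Remark 3.7.** For two-layer networks, the labels hardly matter. Let $h\ge7$, and take any dataset that $(h-1)/2$ or fewer neurons fit exactly. Give those neurons to every model and put the construction in the remaining ones. The threshold for this particular dataset is then $\kappa_{\rm loss}$ or $\kappa_{\rm loss}-1$.

## 4 Locality of Nonzero Barriers

An exact threshold need not give any inequality. Since the weights are unbounded, large and nearly parallel neurons can almost cancel, and compactness is unavailable. Nevertheless, a uniform inequality holds.

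**Theorem 4.1.** There is an absolute constant $c$ with the following property. Let $h\ge2$, let $p\ge2$ be real, and let $k\ge\lfloor\log_{p/(p-1)}h\rfloor+4$. For every group of two-layer networks of width $h$ with scalar output, every input $x$ and every affine function $y(\lambda)$,

$$\max_{\lambda\in\Delta}\big|f_{\mathbf w(\lambda)}(x)-y(\lambda)\big|\le C\max_{\lambda\in\Delta_k}\big|f_{\mathbf w(\lambda)}(x)-y(\lambda)\big|,\qquad C=h^{c+\log_ph}.$$

Taking $p=2$ allows $k=\lfloor\log_2h\rfloor+4$. For $h\ge3$ this is at most $\kappa_{\rm loss}+2$, and Theorem 3.6 shows that no finite constant works when $k<\kappa_{\rm loss}$. Taking $p=h^\delta\ge2$ gives the polynomial constant $h^{c+1/\delta}$ whenever $k\ge h^\delta\ln h+4$.

**Corollary 4.2.** Take $k$ and $C$ as above.

(a) For the mean squared error on $N$ samples,

$$\max_\Delta\mathcal L(\mathbf w(\lambda))\le NC^2\max_{\Delta_k}\mathcal L(\mathbf w(\lambda)).$$

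No factor smaller than $N(h/k)^2$ is valid for all groups and datasets.

(b) For any loss that is convex and 1-Lipschitz in the output, as in [1],

$$B_{\rm loss}(\{\mathbf w_i\})\le C\;\mathbb E_x\max_{\lambda\in\Delta_k}\Big|f_{\mathbf w(\lambda)}(x)-\sum_i\lambda_if_{\mathbf w_i}(x)\Big|.$$

Neither factor depends on the group size, the input dimension or the norms of the weights.

## 5 Conclusion

Group connectivity in ReLU networks is decided by subgroups whose size depends only on the hidden widths. For zero loss, each neuron before the last hidden layer adds one model to that size, and the last hidden layer adds only a logarithm.

These are worst-case results, and groups trained by SGD may need smaller subgroups. We have not determined whether Theorem 4.1 needs its two extra models. At logarithmic $k$, its best constant lies between $h/k$ and $h^{O(\log h)}$, and we leave that gap open.

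## Appendix

Appendix A proves the results in order. Appendix B credits the techniques used.

## A Proof

### A.1 Proof of Lemma 3.2

Let $u_1,\dots,u_D$ be the hidden preactivations at a maximizer. Writing $W_e,b_e$ for the parameters of layer $e$, impose

$$W_1(\lambda)x+b_1(\lambda)=u_1,\qquad W_e(\lambda)\sigma(u_{e-1})+b_e(\lambda)=u_e\quad(2\le e\le D).$$

These $n$ affine equations cut out a polytope in $\Delta$ that contains the maximizer. The objective is affine on it, so some vertex is also a maximizer. Such a vertex has at most $n+1$ nonzero entries. ∎

### A.2 Proof of Lemma 3.3

Use $\sigma(u)=(u+|u|)/2$. A term whose $m_j$ does not take both signs on $P$ is a polynomial there. Collecting the other terms by their zero sets gives

$$g=q+\sum_{H\in\mathcal H}\ell_H|m_H|\quad\text{on }P.\tag{2}$$

Here $\deg q\le2$, the hyperplanes $H=\{m_H=0\}$ are distinct and meet the interior of $P$, each $\ell_H$ is affine and nonzero, and $|\mathcal H|\le h$. The set $\mathcal H$ is nonempty, because a nonzero quadratic cannot vanish on three distinct hyperplanes.

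We use one observation: if an expression of the form (2) vanishes on a whole polytope, then every coefficient $\ell_H$ must be zero. Indeed, near an interior point lying on $H$ alone, the two polynomial pieces differ by $2\ell_Hm_H$.

**Choosing a point.** We choose a point $\xi$ and a nonempty family $\mathcal F\subseteq\mathcal H$.

- Suppose some $\ell_H$ does not vanish identically on $H$. The vertices of $H\cap P$ affinely span $H$, so $\ell_H(\xi)\ne0$ at one such vertex $\xi$. Put $\mathcal F=\{H'\in\mathcal H:\xi\in H',\ \ell_{H'}(\xi)\ne0\}$.
- Otherwise, every $\ell_H$ is a nonzero multiple of $m_H$. Take any $H\in\mathcal H$ and any vertex $\xi$ of $H\cap P$. Put $\mathcal F=\{H'\in\mathcal H:\xi\in H'\}$.

**Partner property.** *Let $H'\in\mathcal F$, and let $F\ni\xi$ be a facet on which $m_{H'}$ takes both signs. Then another member of $\mathcal F$ has the same intersection with $\operatorname{aff}F$.*

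To prove this, restrict (2) to $F$, collect terms again and apply the observation. We obtain $\sum c_{H''}\ell_{H''}=0$ on $\operatorname{aff}F$, where the $c_{H''}$ are positive and the sum runs over the hyperplanes with that intersection. All of them contain $\xi$. In the first case above, evaluating at $\xi$ produces a partner. In the second case, $\ell_{H'}$ is nonzero on $F$, so the sum has another term.

As a vertex of $H\cap P$, the point $\xi$ is either interior to an edge of $P$ not contained in $H$, or a vertex of $P$.

**Counting at an edge.** Choose affine coordinates $(t,z_1,\dots,z_{d-1})$ centered at $\xi$ in which $P$ is locally $\{z\ge0\}$. Then $H=\{t+m\cdot z=0\}$ for some vector $m$. Every function of this form takes both signs on every facet $z_i=0$.

The partner property therefore lets us change any one entry of $m$, keeping the others, while staying in $\mathcal F$. For $T\subseteq[d-1]$, change the entries in $T$ once each. The result differs from $m$ exactly on $T$. Hence $|\mathcal F|\ge2^{d-1}$.

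**Counting at a vertex.** Choose coordinates $z\in\mathbb R^d$ centered at $\xi$ in which $P$ lies in $\{z\ge0\}$ and agrees with it near $\xi$. Each member of $\mathcal F$ is $\{m\cdot z=0\}$, where $m$ has entries of both signs. By the partner property, we can change entry $i$ alone whenever the other entries include both signs.

Changing the zero entries one at a time, we obtain a member whose vector $m$ has no zero entry. Let $I^+$ and $I^-$ index its positive and negative entries. For each $T\subseteq[d]$ meeting both sets, change the entries outside $T$ once each. This gives a member with vector $m^T$ agreeing with $m$ exactly on $T$.

If $T\cap T'\ne\emptyset$ and $m^T,m^{T'}$ are proportional, then the factor is 1, and so $T=T'$. It thus suffices to find $2^{d-1}-1$ pairwise intersecting sets that each meet both $I^+$ and $I^-$.

Give each element of $I^\pm$ weight $1/|I^\pm|$, so the total weight is 2. From each complementary pair of subsets of $[d]$, select one of weight at least 1. Two disjoint selected sets would be complementary, so the $2^{d-1}$ selected sets intersect pairwise. A selected set contained in $I^+$ or $I^-$ must equal it, and only one of these two is selected. Discarding it leaves the required family. ∎

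### A.3 Proof of Theorem 3.5

The lower bounds follow from Theorem 3.6. For $\kappa_{\rm acc}\le n+1$, apply Lemma 3.2 to each incorrect logit minus the correct logit.

For the loss, fix one sample and one output coordinate. We prove the following claim by induction on $D$.

*Let the parameters depend affinely on a point of a simple polytope $P$. If the output equals $y$ on all faces of dimension at most $n-h+r+1$, then it equals $y$ on $P$.*

Taking $P=\Delta$ gives the theorem.

For $D=1$, a minimal face on which equality fails has dimension at least $r+2$. Lemma 3.3 gives $h\ge2^{r+1}-1$, contradicting the definition of $r$.

For $D>1$, let $\pi:P\to\mathbb R^{h_1}$ be the affine map giving the first-layer preactivations, and put $e=\dim\pi(P)\le h_1$. Call $u\in\pi(P)$ *regular* if it lies in no set $\pi(F)$ with $F$ a face and $\dim\pi(F)<e$. Points with regular image are dense in $P$.

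Fix a regular $u$ and let $P_u=\pi^{-1}(u)$. Suppose $\xi\in P_u$ lies in the relative interior of the face $F$ of $P$. Regularity gives $\dim\pi(F)=e$, so the directions of $F$ and the kernel of the linear part of $\pi$ together span the directions of $P$. The facet normals at $\xi$ therefore remain independent on that kernel. It follows that $P_u$ is simple, and that its smallest face containing $\xi$ has dimension $\dim F-e$.

The output thus equals $y$ on all faces of $P_u$ of dimension at most $(n-h_1)-h+r+1$. On $P_u$, the remaining layers form a network with $D-1$ hidden layers and fixed input $\sigma(u)$. By induction, the output equals $y$ on $P_u$. Continuity extends this to $P$. ∎

### A.4 Proof of Theorem 3.6

We define parameters $\mathbf w(\lambda)$ affine in $\lambda\in[0,1]^K$, and set $\mathbf w_i=\mathbf w(\mathbf e_i)$ and $\mathbf w_{\rm anc}=\mathbf w(0)$. A fusion of the anchor and $K-1$ models is then some $\mathbf w(\lambda)$ with a zero coordinate in $\lambda$. All input weights are zero.

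**Loss.** Name the $K$ coordinates $\alpha,\beta,\mu_1,\dots,\mu_r$ and $\lambda_{e,j}$, for $1\le e<D$ and $j\le h_e$. Set $G_0=0$, and let the neurons of layer $e<D$ compute the summands of

$$G_e=\sum_{j=1}^{h_e}\sigma(KG_{e-1}+1-K\lambda_{e,j}).\tag{3}$$

If $G_{e-1}\ge1$ or some $\lambda_{e,j}=0$, then $G_e\ge1$. At the uniform average, every $G_e$ is zero. Put $G=G_{D-1}$ and

$$\phi_T=\alpha-(1-G)\sum_{i\in T}\mu_i,\qquad \Phi=\sum_{T\subseteq[r]}(-1)^{|T|}\sigma(\phi_T).$$

Each $\phi_T$ is a layer-$D$ preactivation with weights and bias affine in $\lambda$. Since $r\ge2$ and $0\le\phi_\emptyset=\phi_{\{1\}}+\phi_{\{2\}}-\phi_{\{1,2\}}$, the four terms with $T\subseteq\{1,2\}$ sum to

$$-\sigma(-\phi_{\{1\}})-\sigma(-\phi_{\{2\}})+\sigma(-\phi_{\{1,2\}}).$$

So $2^r-1\le h$ neurons, with output weights $\pm RK^2\beta$, compute $RK^2\beta\Phi$. This output vanishes in each of the following cases.

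- If $\beta=0$, the output weights vanish.
- If some $\mu_i=0$, the terms of $\Phi$ cancel in pairs.
- If $G\ge1$, all $\phi_T$ are nonnegative, and their alternating sum is zero because $r\ge2$.
- If $G<1$ and $\alpha=0$, all $\phi_T$ are nonpositive.

These cases cover every $\lambda$ with a zero coordinate. At the uniform average, $\beta=\Phi=1/K$, so the output is $R$.

**Accuracy.** Use (3) in all $D$ layers, with one further coordinate $\alpha$. Let the correct logit be $G_D+1/(2K)-\alpha$ and the others zero. It is positive whenever a coordinate vanishes, and equals $-1/(2K)$ at the uniform average. ∎

### A.5 Proof of Theorem 4.1

We cluster neurons with nearby hyperplanes, show that each isolated cluster has a small combined jump, and then merge clusters one at a time.

We use two tools. The first is the Brudnyi–Ganzburg inequality [16] in the following form. If a polynomial of degree at most 2 is bounded by 1 in absolute value on a subset of $[0,1]^d$ of measure at least $1/2$, then it is bounded by $(8d)^2$ on the cube. The second is a variant of partial identification [14].

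**Lemma A.1.** Let $p\ge2$ and $p'=p/(p-1)$. Give real weights to $M\le h$ distinct words of equal length. Suppose that every set obtained by prescribing the letters in at most $\log_{p'}M$ positions has total weight in $[-1,1]$. Then each weight has absolute value at most $h^{\log_pM}$.

*Proof.* We induct on $M$; the case $M=1$ is immediate. Fix a word. If its letter in some position is shared by at most $M/p'$ words, prescribe that letter and apply induction.

Otherwise, take any other word and a position where it differs from the fixed one. Its letter there is shared by fewer than $M/p\le M/p'$ words. By induction, its weight is bounded by $h^{\log_pM-1}$, which is at least 1. Subtracting all these weights from the total bounds the fixed word's weight by $1+(h-1)h^{\log_pM-1}\le h^{\log_pM}$. ∎

**Setup.** Let $g(\lambda)=f_{\mathbf w(\lambda)}(x)-y(\lambda)$, $\epsilon=\max_{\Delta_k}|g|$ and $\Lambda=h^{\log_ph}$. Write $X\lesssim Y$ for $X\le h^{O(1)}Y$. All implied constants are absolute. We must show $|g|\lesssim\Lambda\epsilon$ on $\Delta$.

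By Lemma 3.2 applied to $\pm g$, we may assume $K\le h+1$. Extend $g$ homogeneously to the nonnegative orthant as

$$g(\lambda)=q(\lambda)+\sum_j\ell_j(\lambda)\,\sigma(m_j\cdot\lambda),$$

with $q$ a quadratic form and each $\ell_j$ linear. Then $|g(\lambda)|\le\epsilon\|\lambda\|_1^2$ whenever $\lambda\ge0$ has at most $k$ nonzero entries.

Both sides of the desired inequality are continuous in the $m_j$, so we may assume that they have no zero entries. Absorb into $q$ the neurons whose entries all have one sign. Rescale the others so that $\nu(m_j)=1$, where

$$\nu(m)=\min\{\max_im_i,\,-\min_im_i\}.$$

Replacing $m_j$ by $-m_j$ changes only $q$.

Let $\psi(u)=\operatorname{sgn}(u)\ln(1+|u|)$. Since $\psi'(u)=1/(1+|u|)$, for $0<\delta\le1/2$ we have

$$\begin{aligned}|\psi(u)-\psi(v)|\le\delta&\ \Longrightarrow\ |u-v|\le2\delta(1+|u|),\\ |u-v|\le\delta(1+|u|)&\ \Longrightarrow\ |\psi(u)-\psi(v)|\le2\delta.\end{aligned}\tag{4}$$

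**Step 1: blocks and coordinates.** Define the pseudometric

$$\rho(m,m')=\min_\pm\max_i|\psi(m_i)\mp\psi(m'_i)|.$$

Join two neurons if their distance is less than $c_1/h$, where $c_1$ is a small constant. Call the connected components *blocks*.

Fix a block $A$. Choose $m=\pm m_j$ for some $j\in A$, and indices $a,b$, such that $m_a=\max_im_i=1$ and $m_b\le-1$. Flip signs so that $m_{ja}>0$ for every neuron $j$. Note that $2-m_i$ is within a factor 2 of $1+|m_i|$. Define

$$t=m\cdot\lambda,\qquad z_i=(2-m_i)\lambda_i,\qquad \theta_{ji}=\frac{m_i-m_{ji}/m_{ja}}{2-m_i}\qquad(i\ne a).$$

Then $m_j\cdot\lambda=m_{ja}(t-\theta_j\cdot z)$. Neuron $j$ therefore contributes $q_j(t,z)\mathbf 1\{t>\theta_j\cdot z\}$ for some quadratic form $q_j$. Write $q_J=\sum_{j\in J}q_j$, and let $g_A$ be the total contribution of $A$.

For $c_1$ small enough, and $s_0=c_2/h$ with $c_2\le1/100$ small enough relative to $c_1$,

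$$\|\theta_j\|_\infty\le\tfrac1{100},\qquad \|\theta_j-\theta_{j'}\|_\infty\ge s_0\qquad(j\in A,\ j'\notin A).\tag{5}$$

For the first bound, $\rho(m,m_j)\le c_1$, so (4) gives $|m_{ji}-m_i|\le2c_1(1+|m_i|)$. The sign is the right one because $m_{ja}>0$. Hence $m_{ja}=1+O(c_1)$ and $\|\theta_j\|_\infty=O(c_1)$.

If the second bound failed, then $\tilde m=(m_{ja}/m_{j'a})m_{j'}$ would satisfy

$$|\tilde m_i-m_{ji}|\le m_{ja}(2-m_i)s_0=O(s_0)(1+|m_{ji}|).$$

The maximum and minimum entries of $m_j$ have magnitude at least 1, so each changes by a factor $1+O(s_0)$. Thus $\nu(\tilde m)=1+O(s_0)$. Since $m_{j'}=\tilde m/\nu(\tilde m)$, (4) gives $\rho(m_j,m_{j'})=O(s_0)<c_1/h$. This contradicts $j'\notin A$.

Next, suppose $z\ge0$ has at most $k-1$ nonzero entries, $12K\le z_b\le12K+1$, and all other entries are at most 1. Then

$$|g(t,z)|\lesssim\epsilon\qquad\text{for }|t|\le3K.\tag{6}$$

Indeed,

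$$\lambda_a=t-\sum_{i\ne a}\frac{m_i}{2-m_i}z_i\ge-3K+4K-K=0,$$

so $\lambda$ is nonnegative, has at most $k$ nonzero entries, and satisfies $\|\lambda\|_1=O(K)$.

**Step 2: isolated clusters have small jumps.** Measure distances between neurons by $\|\theta_j-\theta_{j'}\|_\infty$. For $0<s\le s_0$, call $J\subseteq A$ *$s$-isolated* if its diameter is at most $hs$ and its distance from every other neuron is at least $s$.

*Claim. If $J$ is $s$-isolated and $\theta$ is the vector of one of its members, then all coefficients of the polynomial $(\tau,z)\mapsto q_J(\theta\cdot z+s\tau,z)$ have magnitude $\lesssim\Lambda\epsilon$.*

For each $i\ne a$, sort the numbers $\psi(\theta_{ji})$ over all neurons, and cut at every gap larger than $s/(4h)$. The piece containing neuron $j$ is the $i$-th letter of its word. By (4),

$$\frac{|\theta_{j'i}-\theta_{ji}|}{1+|\theta_{ji}|}\ \begin{cases}\le s/2&\text{if the $i$-th letters agree,}\\ >s/(8h)&\text{otherwise.}\end{cases}\tag{7}$$

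By (5) and isolation, any neuron with the same word as a member of $J$ belongs to $J$.

Fix a quadratic monomial in $(\tau,z)$, and let $\omega_j$ be its coefficient in $q_j(\theta\cdot z+s\tau,z)$. Let $B$ consist of $b$ and the indices of the $z$-variables in the monomial, so $|B|\le3$. Fix a word occurring in $J$, and let $I$ be the set of all neurons whose words agree with it on $B$. Then

$$|\theta_{ji}|\le\tfrac1{24},\qquad |\theta_{ji}-\theta_i|\le(h+1)s\qquad(j\in I,\ i\in B).\tag{8}$$

Take $j\in I$ and a set of positions $S\supseteq B$ with $|S|\le k-1$. Let $U\subseteq I$ consist of the neurons whose words agree with that of $j$ on $S$. We show that

$$\Big|\sum_{j'\in U}\omega_{j'}\Big|\lesssim\epsilon.\tag{9}$$

For $u\in[0,1]^S$, put

$$z(u)=12K\mathbf e_b+\sum_{i\in S}\frac{u_i}{1+|\theta_{ji}|}\mathbf e_i,\qquad t_{j'}(u)=\theta_{j'}\cdot z(u).$$

The function $t\mapsto g(t,z(u))$ is piecewise quadratic with breakpoints $t_{j'}(u)$, and it satisfies (6). By (7) and (8), $|t_j|\le3K/2$, and $|t_{j'}-t_j|\le7Ks$ for $j'\in U$.

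If $j'\in U$ and $j''\notin U$, their words differ at some $i\in S$. By (7), the affine function $t_{j'}-t_{j''}$ has slope at least $s/(16h)$ in magnitude in the variable $u_i$. Set $\gamma=s/(64h^3)$. A union bound over at most $h^2$ pairs shows that all these differences exceed $\gamma$ in magnitude on a set of $u$ of measure at least $1/2$.

Fix such a $u$. The set $\bigcup_{j'\in U}[t_{j'}-\gamma,t_{j'}+\gamma]$ lies in $[-3K,3K]$ and contains no breakpoint from outside $U$. Each of its components begins and ends with an interval of length $\gamma$ on which $g$ is a single quadratic in $t$. The difference of these two quadratics is the sum of the $q_{j'}$ whose breakpoints lie in that component.

Each quadratic is $\lesssim\epsilon$ in magnitude on its interval, by (6). Extrapolating it over a distance $O(Ks)$ costs a factor $O((Ks/\gamma)^2)\lesssim1$. Summing over components gives

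$$|q_U(t_j(u)+s\tau',z(u))|\lesssim\epsilon\qquad(0\le\tau'\le1).$$

The expression inside the absolute value is a polynomial of degree at most 2 in $(\tau',u)$. The Brudnyi–Ganzburg inequality extends the bound to the whole unit cube, and finite differences then bound its coefficients. Now substitute $u_i=0$ for $i\notin B$, and

$$u_i=(1+|\theta_{ji}|)\big(z_i-12K\mathbf 1\{i=b\}\big)\quad(i\in B),\qquad \tau'=\tau+\sum_{i\in B}\frac{\theta_i-\theta_{ji}}{s}z_i.$$

By (8), this substitution has coefficients of magnitude $\lesssim1$. It yields $q_U(\theta\cdot z+s\tau,z)$ restricted to $z$ supported on $B$. This restriction retains the chosen monomial, which proves (9).

Finally, $k-1-|B|\ge\lfloor\log_{p'}h\rfloor$. So we may apply Lemma A.1 to the distinct words in $I$, each weighted by the sum of its $\omega_j$. The fixed word has weight $\lesssim\Lambda\epsilon$ in magnitude. Summing over the words in $J$ proves the claim.

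**Step 3: merging clusters.** Start by partitioning $A$ into clusters of equal $\theta_j$. Each cluster $J$ has a representative $\theta_J$, the vector of one of its members. While two clusters are at distance less than $s_0$, merge a closest pair $J,J'$ and keep the representative of $J'$.

The merging distances never decrease. At a merge of distance $s$, the union $J\cup J'$ is therefore connected by steps of length at most $s$, and has diameter at most $hs$. Together with (5), this shows that $J$ is $s$-isolated. Likewise, the final clusters are $s_0$-isolated.

Fix $\lambda\in\Delta$. If $t\le\theta_j\cdot z$ for every $j\in A$, then $g_A(\lambda)=0$. Otherwise, $t>-\|z\|_1/100$. Since $\|z\|_1\le2-t$ and $t\le1$, this gives $\|z\|_1\le3$ and $|t|\le1$.

Track the sum $\sum_Jq_J(t,z)\mathbf 1\{t>\theta_J\cdot z\}$, which initially equals $g_A(\lambda)$. A merge at distance $s$ changes it by at most $|q_J(t,z)|$, and only if $t$ lies between $\theta_J\cdot z$ and $\theta_{J'}\cdot z$. In that case $t=\theta_J\cdot z+s\tau$ with $|\tau|\le3h$, so the change is $\lesssim\Lambda\epsilon$ by the claim.

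For each final cluster, the claim applies with $s=s_0$ and $|\tau|\le2/s_0\lesssim1$. There are at most $h$ merges and at most $h$ final clusters. Hence $|g_A|\lesssim\Lambda\epsilon$ on $\Delta$.

**Step 4: the remainder.** The function $g-\sum_Ag_A$ is a quadratic form of magnitude $\lesssim\Lambda\epsilon$ on $\Delta_2$. Its values at the vertices and edge midpoints bound its matrix entries, and hence its values on $\Delta$. Therefore $|g|\lesssim\Lambda\epsilon$ on $\Delta$. ∎

### A.6 Proof of Corollary 4.2

(a) On $\Delta_k$, each squared residual is at most $N\max_{\Delta_k}\mathcal L$. Apply Theorem 4.1 to each sample and average.

For the lower bound, take inputs $\mathbf e_1,\dots,\mathbf e_N$ with labels zero. Index $K=Nh$ models by pairs $(i,j)$, and choose the parameters so that

$$f_{\mathbf w(\lambda)}(\mathbf e_i)=h-\sum_{j=1}^h\sigma(1-K\lambda_{ij})=\sum_{j=1}^h\min(K\lambda_{ij},1).$$

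On $\Delta_k$, these $N$ nonnegative outputs sum to at most $k$, so $\mathcal L\le k^2/N$. At the uniform average, $\mathcal L=h^2$.

(b) As in [1], convexity and the Lipschitz property bound the barrier by the expected absolute difference between the fused output and the average output. Apply Theorem 4.1 with $y(\lambda)=\sum_i\lambda_if_{\mathbf w_i}(x)$. ∎

## B More Related Works

**Exact cancellation.** Reading a shallow network from its kinks is standard; see Dereich and Kassing [12]. The edge count in Lemma 3.3 is the familiar doubling argument for null designs, as in Frankl and Pach [13], and $\Phi$ is the corresponding alternating sum. The sharp threshold here additionally needs the choice of $\xi$ and the count at a vertex, where some cancellations are not forced.

**Approximate cancellation.** Lemma A.1 adapts the partial identification method of Wigderson and Yehudayoff [14]. Organizing nearly coincident components into a tree of scales is an idea used for finite mixtures by Heinrich and Kahn [15].
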